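# Binary Independent Component Analysis: Which Dense Square Mixing Matrices Are Identifiable in Five or More Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the binary ICA model of Hyttinen, Barin-Pacela and Hyvärinen, in which non-stationary Gaussian sources are mixed linearly and observed through a probit link. That model was shown to be non-identifiable for two variables, while experiments suggested identifiability in higher dimensions. We construct two indeterminacies that occur in every dimension, for mixing matrices without zero entries, and with any number of segments. They affect, for example, matrices with orthogonal rows and matrices with uniform positive crosstalk. We then prove that there are no further exceptions among invertible $n\times n$ matrices without zero entries when $n\ge5$. Every such matrix that avoids two explicit conditions is determined, up to the order and scale of its columns, by more than $n^2-n$ segments with almost any source variances. An example shows that this characterization fails for $n=4$.

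## 1 Introduction

Identifiability theorems for continuous linear ICA ask nothing of a square mixing matrix except invertibility. If the sources are non-Gaussian [Comon, 1994], or their variances change sufficiently over time [Pham and Cardoso, 2001], the matrix is determined up to the order and scale of its columns. This generality matters, because real mixing matrices often have symmetries that random matrices lack.

Hyttinen et al. [2022] carried the non-stationary approach over to binary observations. They showed that binarization erases the scale of every variable in every segment, and deduced that the two rows of a $2\times2$ mixing matrix can be swapped without changing the distribution of the data. They suggested that such a failure might extend to some sparse models of higher dimension. On the other hand, their experiments recovered random mixing matrices from five variables on.

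We ask how far these findings can be strengthened. Is every mixing matrix identifiable once the dimension is high and sparsity is excluded? If not, which matrices are the exceptions?

We answer both questions for invertible square matrices without zero entries and $n\ge5$ variables. There are exactly two families of exceptions, and both occur in every dimension. In the first, changing the row scales can be compensated by changing the source variances. In the second, columns can be exchanged for new ones whenever the variances stay in a certain open set. The main work is the converse. We show that, outside the first family, a competing model gains nothing from the unknown scales beyond one common factor per segment. The resulting criterion can be checked on a given matrix, and neither $n\ge5$ nor the absence of zeros can be dropped from it.

## 2 THE MODEL

### 2.1 Binary ICA with Segments

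We take $n$ sources and $n$ observed variables. The data come in segments $u=1,\dots,n_u$. In segment $u$, the sources $z^u$ are independent Gaussians with arbitrary means and positive variances. They are mixed by an invertible matrix $A$ with columns $a_1,\dots,a_n$. Given $y^u=Az^u$, the binary observations are independent, with
$$P(x_i^u=1)=\Phi\big(\sqrt{\pi/8}\;y_i^u\big).$$
We call $A$ **dense** if it is invertible and has no zero entries.

Let $d\in(0,\infty)^n$ be the source variances of a segment multiplied by $\pi/8$, and let $D=\operatorname{diag}(d)$. The observations are obtained by thresholding a Gaussian vector with covariance $I+ADA^\top$.

We use two results of Hyttinen et al. [2022, Theorems 2 and 3]. First, the distribution of a segment determines the correlation matrix of this Gaussian vector. Second, if two square models have the same correlation matrix in a segment, the source means of one can be chosen so that their binary distributions agree.

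Hence an invertible $\hat A$ can reproduce a segment generated by $A$ if and only if
$$I+ADA^\top=Q\,(I+\hat A\hat D\hat A^\top)\,Q \tag{1}$$
for some positive diagonal matrices $\hat D$ and $Q$. Both may depend on the segment. We write $U(\hat A)$ for the set of $d$ for which (1) has a solution.

### 2.2 Identifiability of a Given Matrix

Two mixing matrices are **equivalent** if they differ only in the order and scale of their columns. We call $A$ **identifiable** if the following holds for some $n_u$: for Lebesgue-almost all $(d^1,\dots,d^{n_u})$, every invertible $\hat A$ that reproduces all segments is equivalent to $A$.

The competitor $\hat A$ need not be dense. Only the variances are generic in this definition, and $A$ is fixed. With noiseless continuous observations, every invertible matrix is identifiable in this sense from two segments.

A dimension count (Appendix A) reduces the question to the sets $U(\hat A)$.

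**Lemma 1.** *The matrix $A$ is identifiable if and only if every $\hat A$ for which $U(\hat A)$ has an interior point is equivalent to $A$. In that case, any $n_u>n^2-n$ suffices.*

## 3 TWO INDETERMINACIES IN EVERY DIMENSION

Put $G=(A^\top A)^{-1}$, so that $I=AGA^\top$. The exceptional matrices are described by two conditions.

- **(O)** $AD_0A^\top$ is diagonal for some nonzero diagonal matrix $D_0$.
- **(H)** $G=\Psi+\epsilon vv^\top$ for a vector $v$, a sign $\epsilon=\pm1$ and a diagonal matrix $\Psi$ such that $\epsilon\Psi$ has a negative entry.

Condition (O) says that the rows of $A$ are orthogonal for some weighting of the sources, with weights of either sign. Condition (H) says that $G$ has an improper one-factor decomposition. Either the factor has negative variance, or one of the unique variances is negative, which is known as a Heywood case. The theorems of this section are proved in Appendix B.

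### 3.1 The Row Scale Indeterminacy

Under (O), some of the noise of the link function can be passed off as source activity.

**Theorem 1.** *Let $A$ be dense, and suppose that $AD_0A^\top=\Lambda$, where $D_0$ and $\Lambda$ are diagonal and $\Lambda$ is not a multiple of $I$. Put $\hat A_s=(I-s\Lambda)^{-1/2}A$.*

*For any finite collection of segments and all sufficiently small $s\ne0$, the matrix $\hat A_s$ reproduces every segment and is not equivalent to $A$. If $D_0$ is positive, then $\hat A_s$ reproduces all possible segments whenever $0<s<1/\max_i\Lambda_{ii}$.*

The ambiguity can be large even for very well-conditioned $A$. Take a dense orthogonal matrix and multiply its first row by $\sqrt{1+\delta}$, where $\delta>0$. Theorem 1 applies with $D_0=I$. As $s\uparrow1/(1+\delta)$, every column of $\hat A_s$ turns towards the first coordinate axis. By the Cauchy–Schwarz inequality, the mean absolute cosine between matched columns of $A$ and $\hat A_s$ tends to a limit of at most $\sqrt{(1+\delta)/n}$, under any matching.

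### 3.2 The Column Exchange Indeterminacy

Under (H), the noise can be traded for a source with a new direction. The trade changes the noise level, which binary observations do not reveal.

**Theorem 2.** *Let $n\ge2$, and let $A$ be invertible and satisfy (H). Then there is an inequivalent $\hat A$ that reproduces every segment whose variances lie in a certain nonempty open set.*

For example, let $A=I+c\mathbf 1\mathbf 1^\top$ with $c>0$, so that each sensor records its own source plus uniform crosstalk. Suppose that source $j$ has the strictly smallest variance in every segment. The proof shows that column $j$ can then be replaced by $\mathbf 1$, however many segments are observed.

## 4 ON THE CONVERSE

### 4.1 The Rigidity of the Scaling Factors

Equation (1) allows $Q$ to depend on $d$ in an arbitrary nonlinear way. Our main technical result, proved in Appendix C, removes this freedom. Define
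$$\mathcal L(A)=\operatorname{span}\{I,\;a_1a_1^\top,\dots,a_na_n^\top\}.$$

**Theorem 3.** *Let $n\ge5$, and let $A$ be dense and not satisfy (O). If $U(\hat A)$ has an interior point, then $\mathcal L(\hat A)=\mathcal L(A)$, and for some $d$ Equation (1) has a solution in which $Q$ is a multiple of $I$.*

The proof increases the noise level of the competing model and continues $Q$ analytically in that level. If the ratios of the entries of $Q$ are not constant, they have zeros and poles. Each zero or pole produces a sparse matrix in $\mathcal L(A)$. We classify these matrices and show that they cannot fit together.

### 4.2 The Identifiability Criterion

After Theorem 3, it remains to examine the rank-one matrices in $\mathcal L(A)$. This is done in Appendix D and gives our main result.

**Theorem 4.** *Let $n\ge5$, and let $A$ be a dense $n\times n$ matrix. Then $A$ is identifiable if and only if it satisfies neither (O) nor (H). In that case, any $n_u>n^2-n$ segments with almost any source variances determine $A$ up to the order and scale of its columns.*

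Condition (O) fails exactly when the $\binom n2\times n$ matrix with entries $a_{ik}a_{jk}$, $i<j$, has rank $n$. Condition (H) fails, for instance, whenever $G_{ij}G_{kl}\ne G_{ik}G_{jl}$ for some four distinct indices. The exceptions therefore form a null set, and experiments with random matrices will not meet them.

The criterion also decides structured cases. Let $A=I+c\mathbf 1\mathbf 1^\top$ be dense, and put $\beta=2c+nc^2$. Then (O) holds exactly when $\beta=0$, and
$$G=I-\frac{\beta}{(1+nc)^2}\,\mathbf 1\mathbf 1^\top .$$
For $\beta\ne0$, the off-diagonal entries determine this decomposition uniquely. So for $n\ge5$, uniform crosstalk is identifiable exactly when $-2/n<c<0$.

### 4.3 The Necessity of the Assumptions

In four dimensions there are further exceptions (Appendix E).

**Theorem 5.** *The dense matrix*
$$A=\begin{pmatrix}1&1&1&1\\1&1&-1&-1\\1&2&1&3\\1&2&-1&-3\end{pmatrix}$$
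*satisfies neither (O) nor (H), and is not identifiable.*

Density cannot be dropped either. A block-diagonal matrix with two generic $3\times3$ blocks satisfies neither condition. Within each block, however, the three variances map locally onto the three correlations. A small change of the block can therefore be compensated by the variances.

## 5 RELATED WORK

The closest work is that of Hyttinen et al. [2022]. We take from it the model, the scaling ambiguity in (1), and the reduction to correlation matrices. Its evidence in higher dimensions consists of experiments and a parameter count. Weiss [2026] notes that sign quantization can make the observed law invariant under positive row scalings of the mixing matrix. Here the fixed noise of the link ordinarily breaks that invariance, and Theorem 1 shows how part of it can survive. Cui and Xu [2026] obtain asymptotic identifiability for binary-response models with flexible latent distributions, including binary ICA. We know of no earlier necessary and sufficient condition for a given dense mixing matrix in the non-stationary model.

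Trading a diagonal matrix between signal and noise is a classical source of ambiguity in factor analysis [Anderson and Rubin, 1956], and improper one-factor solutions go back to Heywood [1931]. Wang and Seigal [2024] characterize identifiability of continuous overcomplete ICA through the rank-one matrices in the span of the $a_ka_k^\top$. Appendix D uses the same idea, with $I$ adjoined and positivity taken into account. Studying an algebraic curve through the orders of its coordinate functions is standard in tropical geometry [Maclagan and Sturmfels, 2015], and Appendix C uses that method in elementary form.

## 6 CONCLUSION

Neither high dimension nor dense mixing guarantees identifiability in non-stationary binary ICA. For dense square matrices with at least five variables, we determined exactly when it fails, and we showed that five is the smallest dimension from which this criterion is valid throughout. We did not try to minimize the number of segments. Corresponding criteria for arbitrary sparse or non-square matrices, and for $n=4$, are not addressed here.

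## Appendix A. Proof of Lemma 1

We use the following standard facts [Bochnak et al., 1998], here and in Appendix C.

- A semialgebraic subset of $\mathbb R^n$ has an interior point exactly when it has dimension $n$. Otherwise it is a null set.
- In a semialgebraic family, the parameters with a given fibre dimension form a semialgebraic set. The dimension of the family is at most that of the base plus the largest fibre dimension.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function on an open set is Nash, that is, analytic and algebraic, on a dense open subset.

Suppose that an inequivalent $\hat A$ has $U(\hat A)$ with an interior point. Then $U(\hat A)^{n_u}$ has positive measure for every $n_u$, so $A$ is not identifiable.

For the converse, normalize the columns of $\hat A$ to unit length, which leaves $n^2-n$ parameters. Consider the tuples $(\hat A,d^1,\dots,d^{n_u})$ with $\dim U(\hat A)<n$ and all $d^u\in U(\hat A)$. They form a semialgebraic set of dimension at most $n^2-n+n_u(n-1)$. For $n_u>n^2-n$ this is less than $n_un$, so its projection to the variances is a null set. Outside that null set, every $\hat A$ that reproduces all segments has $U(\hat A)$ with an interior point. ∎

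## Appendix B. Proofs of the Indeterminacies (Theorems 1 and 2)

**Proof of Theorem 1.** With $Q=(I-s\Lambda)^{1/2}$,
$$I+ADA^\top=(I-s\Lambda)+A(D+sD_0)A^\top=Q\big(I+\hat A_s(D+sD_0)\hat A_s^\top\big)Q .$$
This solves (1) whenever $I-s\Lambda$ and $D+sD_0$ are positive, which gives both claims about reproducing segments.

For small $s$, each column $Q^{-1}a_k$ is close to $a_k$. Equivalence would therefore force $Q^{-1}a_k$ to be parallel to $a_k$. Since $a_k$ has no zero entries, $Q$ would be scalar, which is false for $s\neq0$. ∎

**Proof of Theorem 2.** We have $I+ADA^\top=A(G+D)A^\top$. It suffices to find a fixed basis $v_1,\dots,v_n$, not consisting of multiples of coordinate vectors, such that for an open set of $d$ the matrix $G+D$ is a combination of $G$ and the $v_kv_k^\top$ with positive coefficients. The matrix with columns $Av_k$ then solves (1) with scalar $Q$.

Suppose first that $G$ is not diagonal, so that $v$ in (H) has at least two nonzero entries. There is an index $j$ with $\epsilon\Psi_{jj}<0$ and $v_j\ne0$. Indeed, if $\epsilon=-1$ then all $\Psi_{jj}$ are positive. If $\epsilon=1$, then $\Psi_{jj}<0$ forces $v_j\ne0$ because $G_{jj}>0$. With $\theta=d_j/|\Psi_{jj}|$,
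$$G+D=(1-\epsilon\theta)\,G+\theta\,vv^\top+(D+\epsilon\theta\Psi).$$
The $j$th diagonal entry of the last term is zero. Its other diagonal entries and $1-\epsilon\theta$ are positive on a nonempty open set of $d$, obtained by taking $d_j$ small. So we may replace $e_j$ by $v$ in the standard basis. When $\epsilon=-1$ and $\Psi=I$, the condition is simply $d_j<d_k$ for all $k\ne j$.

If $G$ is diagonal, rescale the columns so that $G=I$. Put $v_\pm=2e_1\pm e_2$, $\theta=(d_1-d_2)/6$ and $c=1+d_2-2\theta$. Then
$$I+D=cI+\theta\,v_+v_+^\top+\theta\,v_-v_-^\top+\sum_{k\ge3}(1+d_k-c)\,e_ke_k^\top .$$
All coefficients are positive when $d_2$ is the strictly smallest entry of $d$ and $d_1<d_2+3$. ∎

## Appendix C. Proof of the Rigidity of the Scaling Factors (Theorem 3)

Write $\operatorname{off}(M)$ for $M$ with its diagonal set to zero. Put
$$\mathcal L=\mathcal L(A),\qquad \hat{\mathcal L}=\mathcal L(\hat A),\qquad V=\operatorname{off}(\mathcal L),\qquad \hat V=\operatorname{off}(\hat{\mathcal L}).$$
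The same letters denote the complex spans. A *sign matrix* is a diagonal matrix with entries $\pm1$.

### C.1 Four facts about the true model

**(F1)** *We have $\dim V=n$ and $\dim\mathcal L=n+1$, and every diagonal element of $\mathcal L$ is scalar.*

This restates the failure of (O).

**(F2)** *The $n$ entries of row $j$ are independent linear forms on $\mathcal L$. Their common kernel is a line, spanned by a matrix $P_j$. The $n-1$ off-diagonal entries of row $j$ are independent forms on $V$, and their common kernel is spanned by $p_j=\operatorname{off}(P_j)\ne0$.*

Row $j$ of $ADA^\top$ is $\sum_k d_ka_{jk}a_k^\top$. This is a bijective linear function of $d$, because $A$ is dense. The rest follows from (F1).

**(F3)** *For distinct $i,j,k,l$, the projective point $(w_{ij}w_{kl}:w_{ik}w_{jl}:w_{il}w_{jk})$ is not constant on $w\in V$.*

Otherwise the nonzero quadratic form $w_{ij}w_{kl}$ would be divisible by the three independent forms $w_{ij},w_{ik},w_{il}$.

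**(F4)** *Let $V_c$ consist of the elements of $V$ supported on row and column $c$. If $\dim V_c\ge2$, then $p_j\in V_c$ for all $j\neq c$. Consequently, $\dim V_c\ge2$ for at most two indices $c$.*

If $\dim V_c\ge2$, some nonzero element of $V_c$ has zero $(c,j)$ entry, and hence zero row $j$. For the last claim, three different spaces $V_c$ intersect only in zero, so they cannot all contain $p_j$ for a fourth index $j$.

### C.2 A curve of scaling factors

The correlation matrix of $I+ADA^\top$ is analytic in $d$ on the convex set where $I+ADA^\top$ is positive definite. Its derivative at $d=0$ is $D\mapsto\operatorname{off}(ADA^\top)$, which is injective. It is therefore an immersion on a dense open subset.

Choose a ball in $U(\hat A)$ on which it is an immersion and on which a solution $(\hat D,Q)$ of (1) is a Nash function of $d$. Since the two models have equal correlation matrices, $d\mapsto\hat d$ has an invertible derivative. After shrinking the ball, we may regard $Q$ as a Nash function of $\hat d$.

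The correlation matrices arising from $\hat{\mathcal L}$ fill $n$ dimensions and are unchanged by positive scalar multiples. Hence $\dim\hat{\mathcal L}=n+1$, and the positive multiples of the selected matrices $I+\hat A\hat D\hat A^\top$ form an open subset $\Omega$ of the real space $\hat{\mathcal L}$. Dividing $Q$ by its first entry gives a Nash function $Q=\operatorname{diag}(q_1,\dots,q_n)$ on $\Omega$ with
$$q_1=1,\qquad q_i>0,\qquad Q(M)\,M\,Q(M)\in\mathcal L .$$
By (1) and (F2), no off-diagonal entry vanishes identically on $\hat{\mathcal L}$.

**It suffices to prove that $Q=I$ on $\Omega$.** This gives $\hat{\mathcal L}\subseteq\mathcal L$, hence equality by dimension, and shows that the original $Q$ was scalar.

Fix $M\in\Omega$ and a positive diagonal $\Delta\in\hat{\mathcal L}$. The germs $t\mapsto q_i(M+t\Delta)$ are algebraic. Let $\Gamma$ be the compact connected Riemann surface of the function field $\mathbb C(t,q_2,\dots,q_n)$. By analytic continuation,
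$$\gamma=Q\,(M+t\Delta)\,Q$$
is a meromorphic map from $\Gamma$ to $\mathcal L$. At a point of $\Gamma$, let $\nu_i$ be the order of $q_i$. The *leading matrix* at that point is the first nonzero Laurent coefficient of $\gamma$. It belongs to $\mathcal L$, and we consider it up to scale.

At a pole of $t$, the leading matrix is diagonal, with nonzero entries exactly where $\nu_i$ is smallest. By (F1) it is scalar. So all $\nu_i$ are zero there, and the value of $Q$ is a multiple of $R\Delta^{-1/2}$ for a sign matrix $R$. Evaluating $\operatorname{off}(\gamma)=Q\operatorname{off}(M)Q$ at this point gives
$$R\Delta^{-1/2}\operatorname{off}(M)\,\Delta^{-1/2}R\in V. \tag{2}$$
Finitely many proper subspaces cannot cover $\Omega$. So for each $\Delta$, a single $R$ satisfies (2) for all $M\in\hat{\mathcal L}$.

### C.3 The competing model has the same off-diagonal space

**Lemma 2.** *There is a sign matrix $R$ with $R\hat VR=V$. In particular, the entries of each row are independent forms on $\hat V$, apart from the zero diagonal entry, and (F3) holds for $\hat V$.*

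*Proof.* By (2) with $\Delta=I$, it suffices to show that $\dim\hat V=n$. Equivalently, we must show that every diagonal element of $\hat{\mathcal L}$ is scalar. Suppose otherwise.

Choose a positive diagonal $\Lambda\in\hat{\mathcal L}$ with as many distinct entries $\lambda_i$ as possible, and call its level sets *blocks*. There are at least two blocks, and every diagonal element of $\hat{\mathcal L}$ is constant on each block.

Apply (2) with $\Delta=\Lambda+sI$. One $R$ works for infinitely many $s\in[1,2]$, and hence for all $s>0$ by analyticity. The functions
$$s\mapsto\big((\lambda+s)(\lambda'+s)\big)^{-1/2}$$
belonging to different unordered pairs $\{\lambda,\lambda'\}$ are linearly independent. Those with $\lambda\ne\lambda'$ have distinct pairs of branch points, and the others are rational with distinct poles. Split each $w\in\hat V$ into *pieces*, according to the pair $\{\lambda_i,\lambda_j\}$ of the entry $(i,j)$. It follows that every piece lies in $RVR$.

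Let $X$ be the complement of a smallest block. Since $n\ge5$, we have $|X|\ge3$. All pieces inside $X\times X$ have a zero row in common, so they lie on one line by (F2). A generic element of $\hat V$ has no zero off-diagonal entries. Thus all pairs in $X$ belong to the same piece, which means that $X$ is a single block. Moreover, for each column $\hat a$ of $\hat A$, the matrix $\operatorname{off}(\hat a_X\hat a_X^\top)$ is a multiple of one fixed matrix without zero off-diagonal entries.

Consequently, each $\hat a_X$ either has at most one nonzero entry or is a multiple of one fixed vector. The rows of $\hat A$ indexed by $X$ have rank at least three. So there are columns $\hat a,\hat a'$ whose restrictions to $X$ are nonzero multiples of $e_i,e_{i'}$, with $i\ne i'$. Neither column vanishes outside $X$, because $e_ie_i^\top$ and $e_{i'}e_{i'}^\top$ are not constant on the block $X$.

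Now $\operatorname{off}(\hat a\hat a^\top)$ has nonzero row $i$ and zero row $i'$, and the reverse holds for $\operatorname{off}(\hat a'\hat a'^\top)$. These two elements of $RVR$ are independent, and both have a zero row at any third index of $X$. This contradicts (F2). ∎

### C.4 The degenerate points

From now on, $\Delta=I$. Let $\mathbb F$ be the field generated over $\mathbb Q$ by the entries of $A$ and $\hat A$. We take the $P_j$ to have entries in $\mathbb F$.

Choose $M\in\Omega$ whose coordinates in the basis $I,\hat a_1\hat a_1^\top,\dots,\hat a_n\hat a_n^\top$ are algebraically independent over $\mathbb F$. Any polynomial relation over $\mathbb F$ among the entries of $M$ then holds on all of $\hat{\mathcal L}$. We refer to this as *genericity*.

Such $M$ are dense in $\Omega$, so it suffices to show that $Q$ is constant on $\Gamma$. In that case $Q^2\in\mathcal L$, and $Q=I$ follows from (F1), positivity and $q_1=1$. **For the rest of this appendix, suppose that $Q$ is not constant on $\Gamma$.**

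Write $w=\operatorname{off}(M)$ and $m_i=M_{ii}$. Then
$$\gamma_{ij}=q_iq_jw_{ij}\quad(i\ne j),\qquad \gamma_{ii}=q_i^2\,(t+m_i),$$
and all $w_{ij}$ are nonzero. At every pole of $t$, the value of $Q$ is a sign matrix.

Call a point of $\Gamma$ *degenerate* if the $\nu_i$ are not all equal. There $t$ has a finite value $t_0$. To describe such a point, multiply $Q$ by a power of a local parameter so that the second smallest $\nu_i$, counted with multiplicity, is zero. This leaves the differences $\nu_i-\nu_j$ unchanged. Let $c$ minimize $\nu_i$, and put
$$T=\{i:\nu_i\le0\},\qquad Z=\{i:\nu_i>0\}.$$

Let $P$ be the leading matrix. If $\nu_j>\nu_c$, then $\gamma_{jj}$ has larger order than $\gamma_{cj}$, so $P_{jj}=0$. Thus $P$ is not scalar, and by (F1) it is not diagonal. The order of $\gamma$ is therefore attained off the diagonal and equals $\nu_c$. The nonzero rows of $P$ are exactly those in $T$, and there are two types of point.

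- *Clique:* $\nu_c=0$. All off-diagonal entries of $P$ in $T\times T$ are nonzero.
- *Star:* $\nu_c<0$. The matrix $P$ is supported on row and column $c$, with $P_{ci}\ne0$ for $i\in T\setminus\{c\}$. Since $\gamma_{cc}$ has order at least $\nu_c$,
$$t_0=-m_c,\qquad -\nu_c\le\operatorname{ord}(t+m_c). \tag{3}$$

If $Z$ is empty, the point is a star. We then call it a *full star* and call $c$ a *centre*. If $Z$ is nonempty, we call $P$ a *small matrix*, with *support* $T$ and *zero set* $Z$.

**Lemma 3.** *At a degenerate point with $Z\ne\emptyset$:*

1. *$P$ is proportional to $P_j$ for all $j\in Z$, and $\nu$ is constant on $Z$;*
2. *$|T|\le3$;*
3. *if $|T|=3$, then $t_0=-m_i$ for all $i\in T$.*

*Proof.* The first assertion follows from (F2). The row maps for $j\in Z$ thus have the same kernel on $\mathcal L$, so each is an invertible linear function of any other. These rows of $\gamma$ therefore have equal orders. Row $j$ has order $\nu_j+\nu_c$, which proves part 1.

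Put $T'=T\setminus\{c\}$, assume $|T'|\ge2$, and fix $j\in Z$. The block $\gamma_{T'T'}$ has order zero. We claim that its value is proportional to a matrix over $\mathbb F$.

For a clique, this value is a block of $P$. For a star, consider the $n-1$ entries $(j,i)$ with $i\ne c$. By (F2), their common kernel in $\mathcal L$ is a plane, spanned by $P_j$ and some matrix $N$ over $\mathbb F$. These entries of $\gamma$ have positive order, so $\gamma$ lies in this plane up to terms of positive order. Since $P_j$ vanishes on $T'\times T'$, the value of $\gamma_{T'T'}$ is a multiple of $N_{T'T'}$. This proves the claim.

The leading coefficient of $(\gamma_{ci})_{i\in T'}$ is part of $P$, so it too is proportional to a vector over $\mathbb F$. The factors $q_iq_{i'}$ cancel in $\gamma_{ii'}/(\gamma_{ci}\gamma_{ci'})$. Hence the array
$$\frac{(M+t_0I)_{ii'}}{w_{ci}\,w_{ci'}},\qquad i,i'\in T',$$
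is proportional to an array over $\mathbb F$.

If $T'$ contains three indices $i,k,l$, then $(w_{ci}w_{kl}:w_{ck}w_{il}:w_{cl}w_{ik})$ is a point over $\mathbb F$. By genericity it is constant on $\hat V$, contrary to Lemma 2. This proves part 2.

If $T'=\{i,k\}$, there are $\kappa,\kappa'\in\mathbb F$ with
$$t_0+m_i=\kappa\,\frac{w_{ik}w_{ci}}{w_{ck}},\qquad t_0+m_k=\kappa'\,\frac{w_{ik}w_{ck}}{w_{ci}}.$$
By genericity, the difference of the right-hand sides equals the linear form $m_i-m_k$ identically on $\hat{\mathcal L}$. The forms $w_{ik},w_{ci},w_{ck}$ are pairwise independent by Lemma 2. The difference would thus have a pole unless $\kappa=\kappa'=0$. So $t_0=-m_i=-m_k$. Finally, $t_0=-m_c$ follows from (3) for a star and by symmetry for a clique. ∎

### C.5 Counting zeros and poles

A nonzero meromorphic function on $\Gamma$ has as many zeros as poles. For all $i,j$, the numbers $\nu_i-\nu_j$ therefore sum to zero over the degenerate points. We record three consequences of Section C.4.

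**(G1)** *Different small matrices have disjoint zero sets, each of size at least $n-3\ge2$. There are at most two small matrices.*

This follows from Lemma 3 and $3(n-3)>n$.

**(G2)** *An index $j$ that lies in the support of no small matrix is a centre.*

Otherwise $\nu_j$ would be maximal at every point. Then no $q_j/q_i$ would have a pole, and $Q$ would be constant.

Call a centre $c$ *simple* if $\dim V_c=1$.

**(G3)** *A centre $c$ in the zero set of a small matrix is simple.*

Take another index $j$ in that zero set. Then $p_j$ is nonzero and has zero row $c$, so $p_j\notin V_c$. Now apply (F4).

**Lemma 4.** *If there is a simple centre, then $t:\Gamma\to\mathbb P^1$ has degree one.*

*Proof.* Let $R,R'$ be the values of $Q$ at two poles of $t$. By (2), genericity and Lemma 2, we have $R\hat VR=V=R'\hat VR'$. So $w\mapsto SwS$ preserves $V$, where $S=RR'$.

Let $c$ be a simple centre. The line $V_c$ is preserved as well, and its generator has nonzero $(c,i)$ entry for every $i\ne c$. Hence $S_{ii}$ is the same for all $i\ne c$. If $S_{cc}$ had the opposite sign, then for every $w\in V$ the matrix $(w-SwS)/2$ would be an element of $V_c$ with the same row $c$ as $w$. By (F2), this would give $\dim V_c=n-1$. So $S$ is scalar, and $q_1=1$ gives $R=R'$.

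Put $\tau=1/t$, and consider the map
$$(q_2,\dots,q_n)\mapsto Q(I+\tau M)Q \pmod{\mathcal L}.$$
At $\tau=0$ and $Q=R$, its derivative is $\dot Q\mapsto2R\dot Q$ modulo $\mathcal L$. This is injective by (F1), since $\dot q_1=0$. So for all small $\tau$, the map has at most one zero in a fixed neighbourhood of $R$.

For large $|t|$, all points of $\Gamma$ above $t$ have $Q$ in that neighbourhood, so they have the same $Q$. But $t$ and the $q_i$ generate the function field, so $Q$ separates the points of all but finitely many fibres. The degree is therefore one. ∎

**Lemma 5.** *No small matrix has a support of size three.*

*Proof.* Suppose that $P$ has a support $T$ of size three. If there is a second small matrix, choose distinct $i,i'$ in its zero set, which lies in $T$ by (G1). Otherwise choose any distinct $i,i'\in T$.

We claim that $i$ or $i'$ is a centre. If not, $\nu_i-\nu_{i'}$ vanishes except possibly at points with leading matrix $P$. The off-diagonal support of $P$ is a triangle or a path. For a triangle, $\nu$ is constant on $T$ at all these points. For a path, the two ends have equal order and the middle index has smaller order. In both cases $\nu_i-\nu_{i'}$ has the same sign at all these points. Its sum is zero, so it vanishes everywhere.

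Thus $q_i/q_{i'}$ is constant, and its value at a pole of $t$ shows that it equals $\pm1$. Also, neither $i$ nor $i'$ is the middle of a path. For the third index $k\in T$, the entries $P_{ki}$ and $P_{ki'}$ are then nonzero, and
$$w_{ki}/w_{ki'}=\pm P_{ki}/P_{ki'}\in\mathbb F.$$
This contradicts genericity and Lemma 2. So we may assume that $i$ is a centre.

There is also a simple centre. If a second small matrix exists, $i$ is one by (G3). Otherwise every index outside $T$ is one, by (G2) and (G3). Hence $t$ has degree one.

However, by (3) and Lemma 3, both a full star with centre $i$ and a point with leading matrix $P$ lie above $t=-m_i$. These are different points, a contradiction. ∎

### C.6 The remaining case

Every small matrix now has a zero set of size $n-2$. Since $2(n-2)>n$, there is at most one small matrix. Let $Z_0$ be its zero set, or $\{1,\dots,n\}$ if there is none.

All indices in $Z_0$ are centres by (G2). At least three of them are simple: use (G3) if there is a small matrix, and (F4) if there is none. By Lemma 4, $t$ is a global coordinate on $\Gamma=\mathbb P^1$.

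By (3), each $i\in Z_0$ is the centre of exactly one full star. It lies at $t=-m_i$ and has $\nu_i=-1$. In particular, the $m_i$ with $i\in Z_0$ are distinct. At all other points, $\nu$ is constant on $Z_0$. Using the value at infinity, we obtain
$$\frac{q_i}{q_j}=\pm\frac{t+m_j}{t+m_i}\qquad(i,j\in Z_0).$$

Take three simple centres $c,i,j\in Z_0$. At $t=-m_c$, the off-diagonal part of the leading matrix spans the line $V_c$, which is defined over $\mathbb F$. So $\gamma_{ci}/\gamma_{cj}$ takes a nonzero value in $\mathbb F$ there. This gives
$$(m_j-m_c)\,w_{ci}=\kappa\,(m_i-m_c)\,w_{cj},\qquad\kappa\in\mathbb F\setminus\{0\}.$$
By genericity, this is an identity between products of nonzero linear forms on $\hat{\mathcal L}$. The forms $w_{ci}$ and $w_{cj}$ are independent, so $m_i-m_c$ is a nonzero multiple of $w_{ci}$.

The same holds for each pair of the three centres. Label them $1,2,3$, and apply these identities to $\hat a\hat a^\top$ for any column $\hat a$ of $\hat A$. The entries $x_1,x_2,x_3$ of that column satisfy
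$$x_i^2-x_j^2=\beta_{ij}\,x_ix_j\qquad(i\ne j), \tag{4}$$
where the $\beta_{ij}$ are real, nonzero and independent of the column.

We show that the real solutions of (4) lie on a line. A nonzero solution has no zero entry. Each ratio $r_{ij}=x_i/x_j$ solves $r-1/r=\beta_{ij}$. So $r_{ij}\ne\pm1$, and the only other root is $-1/r_{ij}$.

A non-proportional solution would replace some of $r_{12},r_{23},r_{31}$ by the other root while keeping their product equal to $1$. Replacing one or three of them changes the sign of the product. Replacing two, say $r_{12}$ and $r_{23}$, makes the product $r_{31}^2\ne1$. So there is no such solution.

Three rows of $\hat A$ therefore have rank at most one, which contradicts its invertibility. Hence $Q$ is constant on $\Gamma$, and Theorem 3 follows. ∎

## Appendix D. Proof of the Identifiability Criterion (Theorem 4)

Suppose that (O) holds. If $AD_0A^\top$ is not scalar, then $A$ is not identifiable by Theorem 1. If it is scalar, then $G$ is diagonal, and (H) holds with $v=0$ and $\epsilon=-1$. Whenever (H) holds, $A$ is not identifiable by Theorem 2 and Lemma 1.

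Now suppose that neither condition holds, and let $U(\hat A)$ have an interior point. Put $v_k=A^{-1}\hat a_k$. By Theorem 3, $\hat a_k\hat a_k^\top\in\mathcal L(A)$, so
$$v_kv_k^\top=c_kG+E_k$$
for a real $c_k$ and a real diagonal $E_k$. There are two cases.

- If $c_k=0$, then $v_k$ is a multiple of a coordinate vector, and $E_k$ has exactly one nonzero entry.
- If $c_k\ne0$, then $G=-E_k/c_k+v_kv_k^\top/c_k$. This decomposition has $\epsilon=\operatorname{sign}c_k$ and $\epsilon\Psi=-E_k/|c_k|$. Since (H) fails, $E_k$ has no positive entry.

Theorem 3 also gives positive $d$, $\hat d$ and $\rho$ with
$$G+D=\rho\Big(G+\sum_k\hat d_k\,v_kv_k^\top\Big).$$
Since $G$ is not diagonal, its coefficients on the two sides agree, and so $D=\rho\sum_k\hat d_kE_k$. All $n$ diagonal entries of $D$ are positive. Each of the $n$ coordinate directions must therefore occur among the $n$ vectors $v_k$. Thus $\hat A$ is equivalent to $A$, and Lemma 1 completes the proof. ∎

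## Appendix E. Proof of Theorem 5

Put $o_1=(1,1)^\top/\sqrt2$ and $o_2=(1,-1)^\top/\sqrt2$. Up to a scalar factor,
$$A=[\,B_1\otimes o_1,\;B_2\otimes o_2\,],\qquad B_1=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad B_2=\begin{pmatrix}1&1\\1&3\end{pmatrix}.$$
With $D=D_1\oplus D_2$,
$$I+ADA^\top=\sum_{r=1}^2\big(I_2+B_rD_rB_r^\top\big)\otimes o_ro_r^\top .$$

The matrix $ADA^\top$ is diagonal only if $B_1D_1B_1^\top$ and $B_2D_2B_2^\top$ are equal and diagonal. The diagonal matrices of these two forms are the multiples of $\operatorname{diag}(1,-2)$ and of $\operatorname{diag}(1,-3)$, respectively. So (O) fails. Also $G_{12}G_{34}\ne0=G_{13}G_{24}$, so (H) fails.

For a $2\times2$ diagonal matrix $K$, consider the map
$$(K,D_1,D_2)\mapsto\Big(K\big(I_2+B_rD_rB_r^\top\big)K\Big)_{r=1,2}$$
between six-dimensional spaces. A vector in the kernel of its derivative at $(I_2,0,0)$ satisfies $B_r\dot D_rB_r^\top=-2\dot K$ for both $r$. By the preceding paragraph, it is zero. The Jacobian determinant at $K=I_2$ is thus a nonzero polynomial in $d$, and it does not vanish at some positive $d^*$.

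By the implicit function theorem, for all $\hat B_1,\hat B_2$ near $B_1,B_2$ and all $d$ near $d^*$, Equation (1) has a positive solution with
$$\hat A=[\,\hat B_1\otimes o_1,\;\hat B_2\otimes o_2\,],\qquad Q=K\otimes I_2 .$$
Slightly rotating one column of $B_1$ gives an inequivalent $\hat A$. By Lemma 1, $A$ is not identifiable. ∎
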